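# A Short Proof of Torpid Mixing of Simulated Tempering on the Potts Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulated tempering and swapping try to speed up a local Markov chain by letting it visit higher temperatures. Bhatnagar and Randall showed that this fails for the 3-state ferromagnetic mean-field Potts model: at the critical temperature, both algorithms need exponential time to mix.

We give a short proof of their theorem, with the same cut and the same exponential rate. It applies to single-vertex updates and to any polynomial-length schedule that cools to the critical temperature. Summing over two of the three colors leaves, up to a factor of 4, an explicit weight for each size $k\ge n/3$ of the remaining color class. The formula for this weight is symmetric under $k\mapsto n-k$ and exponentially small at $k=n/2$, and the theorem follows from these two facts. We need neither Stirling's formula nor any information about the extrema of the free energy.

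## 1 Introduction

A Markov chain that moves by small changes converges slowly when two substantial parts of its state space are separated by a region of very low probability. The mean-field Potts model is a standard example. Each of $n$ vertices receives one of $q$ colors, and colorings are weighted so as to favor agreement. For $q\ge3$ there is a critical temperature at which disordered colorings, whose color classes have nearly equal sizes, coexist with ordered colorings, in which one color holds a majority. Gore and Jerrum [7] used this coexistence to show that even the Swendsen–Wang algorithm can be slow.

**1.1 Tempering, swapping, and earlier proofs.** Simulated tempering [11] and swapping [6] look for a way around such barriers at higher temperatures. Madras and Zheng [10] proved that this succeeds for the mean-field Ising model. Bhatnagar and Randall [1] proved that it fails for the 3-state Potts model, and their full version [2] treats all polynomial-length schedules ending at the critical point. Woodard, Schmidler and Huber [13] derived torpid mixing for $q\ge3$ from general bounds involving a quantity they call persistence. Interpolating through other distributions can restore rapid mixing [1, 2, 12], but we do not consider that question here.

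The cut in [1] separates the colorings with a majority color from the rest. Two things must be shown about it.

The first is that its boundary is exponentially light at every temperature in the schedule. In [1] this is done by comparing particular vectors of color counts using Stirling's formula. The weight is then extended to a real function along the boundary, and a study of its derivative shows that it is unimodal.

The second is that the far side of the cut is not too light. This is stated without proof in [1]. The standard way to obtain it is to locate the global extrema of the free energy over the simplex of color proportions, as in [4, 7].

**1.2 Results.** We obtain both facts from a single computation, Lemma 3.1. Let

$$\alpha=\frac1{12}\ln\frac{3^{12}}{2^{19}}=\frac1{12}\ln\frac{531441}{524288}>0,$$

which is the rate found in [1]. Consider the 3-state model with single-vertex updates, $n$ sufficiently large, and any $M+1$ nonnegative inverse temperatures of which the largest is critical. Theorem 3.3 shows that the cut of [1] has conductance at most $13e^{-\alpha n}$ in the tempering chain. It also shows that tempering and swapping both have spectral gap at most $78(M+1)e^{-\alpha n}$.

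Three steps of the earlier argument disappear. We sum over the boundary, so there is no need to find its heaviest point. We compare the two sides of the cut by a reflection, so there is no need to find the modes of the distribution. We treat swapping directly, without Zheng's comparison between the two chains [14]. The entire argument is in Section 3.1, and it quotes no result about the Potts model.

Section 4 is not needed for the main theorem. It shows that the same computation, together with Hoeffding's inequality, also recovers torpid mixing for every fixed $q\ge3$ at and below the critical temperature.

Several ingredients come from earlier work. The cut, and the idea of reducing all temperatures to the critical one by monotonicity, are from [1]. Biskup and Chayes [3, Lemma 4.4] analyze the free energy by viewing two colors as an Ising system with a reduced coupling. The Gaussian identity we use is the Hubbard–Stratonovich transformation, which Ellis and Wang [4] applied to this model. Our reflection is a finite-$n$ form of a known symmetry of the critical free energy along an axis of the simplex; see Gandolfo, Ruiz and Wouts [5, Section 2] and the work cited there. Our contribution is to apply these ideas to the finite sums themselves, where they make the free-energy analysis unnecessary.

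## 2 Preliminaries

**2.1 The $q$-state Potts model.** Let $\Omega=\{1,\dots,q\}^n$ be the set of colorings of the complete graph on $n$ vertices. For $x\in\Omega$, let $\sigma_j=\sigma_j(x)$ be the number of vertices of color $j$. The *Hamiltonian* and the *Gibbs distribution* at inverse temperature $\beta\ge0$ are

$$H(x)=\sigma_1^2+\dots+\sigma_q^2,\qquad \pi_\beta(x)=\frac{e^{\beta H(x)}}{Z(\beta)},$$

where $Z(\beta)$ is the normalizing constant. By Cauchy–Schwarz, $H\ge n^2/q$.

Until Section 4 we take $q=3$ and put

$$\beta_c=\frac{2\ln2}{n}.$$

This is the normalization of [1]. If the Hamiltonian counts monochromatic edges instead, as in [2], the same distribution has inverse temperature $4\ln 2/n$.

**2.2 Markov chains.** Let $P$ be an irreducible, aperiodic chain on a finite set, reversible with respect to $\pi$.

DEFINITION 2.1. The *mixing time* $\tau(\varepsilon)$ is the least $t$ such that $\frac12\sum_y|P^t(x,y)-\pi(y)|\le\varepsilon$ for every $x$. A family of chains is *torpidly mixing* if $\tau(1/4)$ grows at least exponentially in $n$.

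Fix a *schedule* $0\le\beta_0\le\dots\le\beta_M$ and write $\pi_i=\pi_{\beta_i}$.

**2.2.1 The Metropolis algorithm.** At level $i$, choose a vertex and a color uniformly at random. Let $x'$ be the result of giving that color to that vertex in $x$, and move to $x'$ with probability $\min(1,\pi_i(x')/\pi_i(x))$. Any other ergodic $\pi_i$-reversible chain that recolors at most one vertex per step would serve equally well.

**2.2.2 Simulated tempering.** The states are the pairs $(x,i)\in\Omega\times\{0,\dots,M\}$, and the stationary distribution is $\hat\pi(x,i)=\pi_i(x)/(M+1)$.

- A *level move* keeps $i$ and updates $x$ by one Metropolis step at level $i$.
- A *temperature move* keeps $x$ and proposes $j=i\pm1$ with equal probabilities. If $0\le j\le M$, it is accepted with probability $\min(1,\pi_j(x)/\pi_i(x))$.

**2.2.3 Swapping.** The states are the tuples $(x_0,\dots,x_M)\in\Omega^{M+1}$, and the stationary distribution is $\hat\pi=\pi_0\times\dots\times\pi_M$.

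- A *level move* chooses $i$ uniformly and updates $x_i$ by one Metropolis step at level $i$.
- A *swap move* proposes to exchange a uniformly chosen pair of adjacent components, and accepts by the Metropolis rule for $\hat\pi$.

In both chains, each type of move is attempted with a positive probability that does not depend on the state, and any remaining probability goes to staying put. Conventions for these probabilities vary, and our bounds hold for all of them. Both chains are ergodic and reversible with respect to $\hat\pi$.

## 3 Torpid Mixing of Tempering on the Potts Model

We use two textbook facts about ergodic reversible chains [9, Chapters 12 and 13]. The *spectral gap* is $\operatorname{Gap}(P)=1-\lambda_1$, where $\lambda_1$ is the second largest eigenvalue of $P$.

THEOREM 3.1. *For $0<\varepsilon<1/2$,*

$$\tau(\varepsilon)\ge\Big(\frac1{\operatorname{Gap}(P)}-1\Big)\ln\frac1{2\varepsilon}.$$

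For a nonempty proper subset $S$ of the states, with complement $\bar S$, the *conductance* of $S$ is

$$\Phi_S=\frac1{\pi(S)}\sum_{x\in S,\ y\in\bar S}\pi(x)P(x,y).$$

THEOREM 3.2. *For every nonconstant real function $f$ on the states,*

$$\operatorname{Gap}(P)\le\frac{\frac12\sum_{x,y}\pi(x)P(x,y)\,(f(x)-f(y))^2}{\operatorname{Var}_\pi f}.$$

*In particular, taking $f$ to be the indicator of $S$ gives $\operatorname{Gap}(P)\le\Phi_S/\pi(\bar S)$.*

**3.1 Slow mixing.** Define

$$A=\{x:\max_j\sigma_j\le n/2\},\qquad B=\{x:\max_j\sigma_j=\lfloor n/2\rfloor\}.$$

Recoloring one vertex can take a coloring out of $A$ only if that coloring lies in $B$.

We work with the unnormalized weights

$$w_\beta(x)=3^{-n}e^{\beta(H(x)-n^2/3)},$$

and write $w=w_{\beta_c}$. The weight of a set is the sum of the weights of its elements. The measure $w_\beta$ is proportional to $\pi_\beta$, and $w_0$ is the uniform probability distribution. Since $H\ge n^2/3$, each $w_\beta(x)$ is nondecreasing in $\beta$.

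For integers $0\le k\le n$, let

$$W(k)=3^{-n}\binom nk\,2^{\,4n/3-3k(n-k)/n}.$$

Note that $W(k)=W(n-k)$.

LEMMA 3.1. *We have $w(\sigma_1=k)\ge W(k)$ for all $k$, and $w(\sigma_1=k)\le4W(k)$ for $k\ge n/3$.*

*Proof.* Put $m=n-k$. Fix the $k$ vertices of color 1, and give each remaining vertex color 2 or 3 independently and uniformly. Then $D=\sigma_2-\sigma_3$ is a sum of $m$ independent uniform signs, and $H=k^2+m^2/2+D^2/2$. Therefore

$$w(\sigma_1=k)=3^{-n}\binom nk\,2^m\,2^{(2k^2+m^2)/n-2n/3}\;\mathbb E\,e^{\beta_cD^2/2}=W(k)\;\mathbb E\,e^{\beta_cD^2/2},$$

where the second equality uses $mn+2k^2+m^2=2n^2-3km$. The expectation is at least 1, which gives the lower bound.

If $k\ge n/3$, then $\beta_cm\le\frac43\ln2<\frac{15}{16}$. Let $G$ be a standard Gaussian independent of $D$. Using $e^{t^2/2}=\mathbb E\,e^{tG}$ and $\cosh t\le e^{t^2/2}$, we obtain

$$\mathbb E\,e^{\beta_cD^2/2}=\mathbb E\,e^{\sqrt{\beta_c}\,GD}=\mathbb E\cosh^m\!\big(\sqrt{\beta_c}\,G\big)\le\mathbb E\,e^{\beta_cmG^2/2}=\frac1{\sqrt{1-\beta_cm}}<4.\qquad\blacksquare$$

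The middle value of $W$ controls the boundary of the cut at all temperatures in the schedule.

LEMMA 3.2. *For $n$ sufficiently large and all $0\le\beta\le\beta_c$, we have $\pi_\beta(B)\le13e^{-\alpha n}\,\pi_\beta(A)$.*

*Proof.* Let $h=\lfloor n/2\rfloor$, which is at least $n/3$ for $n\ge2$. Since $\binom nh\le2^{n-1}$ and $h(n-h)\ge(n^2-1)/4$,

$$W(h)\le3^{-n}\,2^{\,n+4n/3-3n/4}=\big(2^{19/12}/3\big)^n=e^{-\alpha n}.$$

In a coloring from $B$, one of the three colors appears exactly $h$ times. So Lemma 3.1 gives $w(B)\le12e^{-\alpha n}$. By monotonicity of the weights,

$$\frac{\pi_\beta(B)}{\pi_\beta(A)}=\frac{w_\beta(B)}{w_\beta(A)}\le\frac{w(B)}{w_0(A)}.$$

Finally, $w_0(A)\to1$ by the law of large numbers. $\blacksquare$

The symmetry of $W$ shows that the far side of the cut has constant probability at the critical point.

LEMMA 3.3. *For $n$ sufficiently large, $\pi_{\beta_c}(\bar A)\ge1/6$.*

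*Proof.* In a coloring from $A\setminus B$, the largest class has size $k$ with $n/3\le k<n/2$. By both parts of Lemma 3.1,

$$w(A\setminus B)\le12\sum_{n/3\le k<n/2}W(k)=12\sum_{n/3\le k<n/2}W(n-k)\le12\,w(\sigma_1>n/2)=4\,w(\bar A).$$

The last step holds because $\bar A$ is the disjoint union of the three sets $\{\sigma_j>n/2\}$, which have equal weights. Normalizing gives $1\le5\pi_{\beta_c}(\bar A)+\pi_{\beta_c}(B)$, and $\pi_{\beta_c}(B)\to0$ by Lemma 3.2. $\blacksquare$

THEOREM 3.3. *Let $q=3$, let $n$ exceed a suitable absolute constant, and let $0\le\beta_0\le\dots\le\beta_M=\beta_c$ be any schedule. In the tempering chain, the set $S=A\times\{0,\dots,M\}$ satisfies*

$$\Phi_S\le13e^{-\alpha n}.$$

*Both the tempering chain and the swapping chain satisfy*

$$\operatorname{Gap}(P)\le78(M+1)e^{-\alpha n},\qquad\tau(\varepsilon)\ge\Big(\frac{e^{\alpha n}}{78(M+1)}-1\Big)\ln\frac1{2\varepsilon}\quad\text{for }0<\varepsilon<\tfrac12.$$

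*In particular, both are torpidly mixing when $M$ is polynomial in $n$, or more generally when $M\le e^{o(n)}$.*

*Proof.* A temperature move does not change the coloring. So the tempering chain can leave $S$ only from a state $(x,i)$ with $x\in B$. By Lemmas 3.2 and 3.3,

$$\Phi_S\le\frac{\sum_i\pi_i(B)}{\sum_i\pi_i(A)}\le13e^{-\alpha n},\qquad\hat\pi(\bar S)\ge\frac{\pi_M(\bar A)}{M+1}\ge\frac1{6(M+1)}.$$

For the swapping chain, take $T=A^{M+1}$. Swap moves preserve $T$, so the chain can leave $T$ only when some component lies in $B$. Under $\hat\pi$ conditioned on $T$, component $i$ has distribution $\pi_i(\,\cdot\mid A)$. Hence

$$\Phi_T\le\sum_i\frac{\pi_i(B)}{\pi_i(A)}\le13(M+1)e^{-\alpha n},\qquad\hat\pi(\bar T)\ge\pi_M(\bar A)\ge\frac16.$$

In each case Theorem 3.2 gives the bound on the gap, and Theorem 3.1 gives the bound on the mixing time. $\blacksquare$

This completes the proof of the theorem of Bhatnagar and Randall.

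## 4 Extending the Argument to More Colors and Lower Temperatures

We now show that the method also reaches the $q$-state setting studied by Woodard, Schmidler and Huber [13]. Put $c_2=1$, and for $q\ge3$ put

$$c_q=\frac{(q-1)\ln(q-1)}{q-2}.$$

The critical inverse temperature is $c_q/n$. Implied constants in this section depend only on $q$.

THEOREM 4.1. *For each fixed $q\ge3$ there is $\alpha_q>0$ with the following property. For $n\ge2$ and every schedule with $\beta_M\ge c_q/n$, the tempering and swapping chains of Section 2.2 satisfy*

$$\operatorname{Gap}(P)\le(M+1)\,n^{O(1)}e^{-\alpha_qn}.$$

The Gaussian estimate is replaced by an induction on $q$, which uses the following binomial tail bound.

THEOREM 4.2. (Hoeffding [8, Theorem 1]) *Let $X$ be binomial with parameters $n$ and $p$, where $0<p\le1/2$. Let $g=\frac1{1-2p}\ln\frac{1-p}p$, with $g=2$ when $p=1/2$. Then $\Pr(X\ge k)\le e^{-g(k-np)^2/n}$ for $np\le k\le n$.*

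**4.1 Summing over the other colors.** Let $w_\beta(x)=q^{-n}e^{\beta(H(x)-n^2/q)}$ and $Y_q(n,\beta)=w_\beta(\Omega)$. The weights are again nondecreasing in $\beta$, so $Y_q\ge1$. Also $Y_1(n,\beta)=Y_q(0,\beta)=1$.

For $q\ge2$ and $n\ge1$, write $w=w_{c_q/n}$, $r=q-1$ and $g=qc_q/r$. This $g$ is the constant of Theorem 4.2 for $p=1/q$. When $\sigma_1=k$,

$$H-\frac{n^2}q=\frac qr\Big(k-\frac nq\Big)^2+\Big(\sum_{j\ge2}\sigma_j^2-\frac{(n-k)^2}r\Big).\tag{4.1}$$

Summing over the colorings of the other $n-k$ vertices gives

$$w(\sigma_1=k)=W(k)\,Y_r(n-k,c_q/n),\qquad W(k)=\binom nk\frac{r^{\,n-k}}{q^n}\,e^{g(k-n/q)^2/n}.\tag{4.2}$$

Since $\ln r=g(1-2/q)$, the function $W(k)$ equals $\binom nk e^{-gk(n-k)/n}$ times a factor independent of $k$. So $W(k)=W(n-k)$, as before.

LEMMA 4.1. *Let $q\ge2$.*

*(i) If $n\ge1$ and $k\ge n/q$, then $w(\sigma_1=k)\le r!\,(n+1)^{r-1}W(k)$.*

*(ii) If $\beta\ge0$ and $\beta n\le c_q$, then $Y_q(n,\beta)\le q!\,(n+1)^{q-1}$.*

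*Proof.* We use induction on $q$. For $q=2$, part (i) follows from (4.2) and $Y_1=1$.

For $q\ge3$, we have $c_q/q=t/(2\sinh t)$ with $t=\ln(q-1)$. This expression decreases in $t$, starting from the limit $1/2=c_2/2$ at $t=0$. Thus $k\ge n/q$ implies $(n-k)c_q/n\le rc_q/q\le c_r$. Part (i) now follows from (4.2) and part (ii) for $r$ colors.

For part (ii), we may assume $n\ge1$ and, by monotonicity, $\beta=c_q/n$. Some color appears at least $n/q$ times, so $Y_q(n,\beta)\le q\sum_{k\ge n/q}w(\sigma_1=k)$. Apply part (i), and note that $W(k)\le1$ for these $k$ by Theorem 4.2. $\blacksquare$

**4.2 Slow mixing at and below the critical temperature.** At low temperatures $A=\{\max_j\sigma_j\le n/2\}$ itself becomes light. As in [13], we therefore cut according to a single color. Let

$$U=\{\sigma_1>n/2\},\qquad L=\{\sigma_1=h\},\qquad h=\lfloor n/2\rfloor.$$

By symmetry among the colors, $\pi_\beta(A)+q\,\pi_\beta(U)=1$ for every $\beta$.

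LEMMA 4.2. *For each $q\ge3$ there is $\alpha_q>0$ such that, for $n\ge2$:*

*(i) $\pi_\beta(L)\le n^{O(1)}e^{-\alpha_qn}$ for all $\beta\ge0$;*

*(ii) $\pi_\beta(U)\ge n^{-O(1)}$ for all $\beta\ge c_q/n$.*

*Proof.* Put $s=\frac12\ln r$, so that $\cosh s=q/(2\sqrt r)$ and $\tanh s=1-2/q$. Define

$$\alpha_q=\ln\cosh s-\frac s2\tanh s.$$

This is positive because $\ln\cosh s=\int_0^s\tanh u\,du$ and $\tanh$ is strictly concave on $[0,s]$. Since $n/q\le h\le n/2$,

$$W(h)\le\sqrt r\,\Big(\frac{2\sqrt r}q\Big)^ne^{gn(1/2-1/q)^2}=\sqrt r\,e^{-\alpha_qn}.$$

Lemma 4.1(i) then gives $w(L)\le n^{O(1)}e^{-\alpha_qn}$. For $\beta\le c_q/n$ we have $\pi_\beta(L)\le w_\beta(L)\le w(L)$, which proves (i) in this range.

Now let $\beta\ge c_q/n$, and let $R=\{\sigma_1\ge n-n/q\}$, a subset of $U$. By reflection,

$$w(R)\ge\sum_{k\ge n-n/q}W(k)=\sum_{k\le n/q}W(k)\ge w_0(\sigma_1\le n/q)\ge\frac1q,$$

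where the last step holds because some color always appears at most $n/q$ times.

By (4.1), every coloring in $R$ satisfies

$$\frac H{n^2}\ge\frac1q+\frac{(q-2)^2}{qr}=\frac12+\frac{(q-2)(q-3)}{2qr}\ge\frac12.$$

As $H$ is an integer, $H\ge\lceil n^2/2\rceil$ on $R$. On $A$ we have $H\le n\max_j\sigma_j\le n^2/2$, and on $L$ we have $H\le h^2+(n-h)^2=\lceil n^2/2\rceil$. Hence for $X=A$ or $X=L$, the ratio $w_\beta(X)/w_\beta(R)$ is nonincreasing in $\beta$. It follows that

$$\pi_\beta(X)\le\frac{w(X)}{w(R)}\,\pi_\beta(R)\le q\,w(X)\,\pi_\beta(U).$$

Taking $X=L$ finishes (i). Taking $X=A$ gives $1\le q\,(w(\Omega)+1)\,\pi_\beta(U)$, and (ii) follows from Lemma 4.1(ii). $\blacksquare$

*Proof of Theorem 4.1.* For tempering, let $f(x,i)$ be the indicator that $x\in U$. For swapping, let $f$ count the components that lie in $U$. One step changes $f$ by at most 1, and $f$ can increase only from a state containing a coloring from $L$. By reversibility, the numerator in Theorem 3.2 equals the stationary probability that a step increases $f$.

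Let $\delta=\max_i\pi_i(L)$, and recall that $\pi_i(U)\le1/3$ for all $i$. For tempering, the numerator is at most $\delta$ and the variance is at least $\frac23\pi_M(U)/(M+1)$. For swapping, the numerator is at most $(M+1)\delta$, and the variance is at least $\frac23\pi_M(U)$ because the components are independent. In both cases

$$\operatorname{Gap}(P)\le\frac{3(M+1)\,\delta}{2\,\pi_M(U)},$$

and Lemma 4.2 completes the proof. $\blacksquare$
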